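# The Worst Duality Gap of a Gauge and Its Distance to the Projection Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

A linearly constrained gauge program and its gauge dual have reciprocal optimal values when the gauge satisfies Freund's projection qualification. In general the product of the two values can exceed one. For a closed gauge $f$ on $\mathbb R^n$, let $\gamma(f)$ be the supremum of this product over all systems of linear constraints. We prove that if the domains of $f$ and of its polar are countably generated cones, then $\gamma(f)$ equals the infimum of the numbers $c$ for which some gauge between $f$ and $cf$ satisfies the projection qualification. If either domain is not countably generated, there is no such gauge for any $c$. We also determine which pairs of cones are the domains of a gauge satisfying the qualification and of its polar. The results are applied to gauges defined by convex polynomial inequalities and to conic gauge programs.

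## Introduction

A gauge is a sublinear function $f:\mathbb R^n\to[0,+\infty]$ with $f(0)=0$. Freund [8] paired the programs

$$
\begin{array}{llll}
\mathrm P: & \text{minimize } f(x) & \qquad\mathrm D: & \text{minimize } f^\circ(M^T\lambda)\\
& \text{subject to } Mx\ge b, & & \text{subject to } b^T\lambda=1,\ \lambda\ge0,
\end{array}
$$

where $f$ is a closed gauge and $f^\circ$ is its polar. Their optimal values satisfy $z^*\ge 1/v^*$. The gauge satisfies the *projection qualification* if all linear images of $\{f\le1\}$ and of $\{f^\circ\le1\}$ are closed. Freund proved that in this case $z^*=1/v^*$ for every $M$ and $b$, and that both values are attained when both are finite.

This paper asks how much a gauge must be changed before it satisfies the qualification. We measure the change by

$$\Delta(f)=\inf\{c\ge1\mid f\le g\le cf \text{ for some gauge } g \text{ that satisfies the projection qualification}\}.$$

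One obstruction is easy to see. Let $\gamma(f)$ be the supremum of the gaps $z^*v^*$ over all linear constraints. A change in $f$ by a factor $c$ changes each gap by at most that factor, so $\Delta(f)\ge\gamma(f)$. Our main result, Theorem 1, is that for every closed gauge

$$
\Delta(f)=\begin{cases}\gamma(f)&\text{if the cones }\operatorname{dom}f\text{ and }\operatorname{dom}f^\circ\text{ are countably generated,}\\ +\infty&\text{otherwise.}\end{cases}
$$

In the first case, any factor larger than the worst single gap permits one change of objective that closes the gaps of all linear systems at once. The same change produces primal and dual optimal solutions whenever both values are finite. The case $\gamma(f)=1$ is a converse to Freund's theorem: a gauge that has no gaps, and whose two domains are countably generated, is within every factor $1+\varepsilon$ of a gauge satisfying his qualification.

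The later strong duality theorems for gauges, due to Friedlander, Macêdo and Pong [9] and to Aravkin et al. [1], use relative interior conditions on a given program. Conditions that exclude a Lagrange duality gap without a Slater point have been given by Bertsekas [3], Tseng [15], and Borwein, Burachik and Yao [4]. These results concern a fixed objective and the vanishing of the gap. Convex sets with closed projections were studied by Klee [10] and by Martínez-Legaz, Noll and Sosa [11]. Among closed convex cones only the polyhedral ones have this property, by Mirkil's theorem [12]; Shapiro and Nemirovski [14] give a counterpart in conic duality. To our knowledge, the size of the gaps has not previously been identified with a distance to a class of well-behaved objectives.

Two ideas in the proof come from elsewhere. Enlarging countably many linear functionals by factors that tend to one is a device from the polyhedral renorming of Banach spaces; see Fonf [7] and Deville, Fonf and Hájek [6]. Our inductions on faces are in the manner of Klee [10] and of facial reduction [5]. The new difficulties are that the factor $\gamma(f)$ may be spent only once, however long the chains of faces are, and that the two halves of the qualification must be obtained together.

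Section 1 collects the properties of $\gamma(f)$ that we need. Section 2 constructs the approximating gauge and proves the formula. Section 3 characterizes the pairs of domains that occur under the qualification, and Section 4 treats three classes of examples. Two auxiliary lemmas on convex cones are proved in the appendix.

## 1. Preliminaries

For $S\subset\mathbb R^n$, write $\sigma(x\mid S)=\sup\{y^Tx\mid y\in S\}$ and $S^\circ=\{x\mid\sigma(x\mid S)\le1\}$. The domain of $\sigma(\cdot\mid S)$ is the *barrier cone* of $S$. The function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere. A *cone* is always convex and contains the origin, but it need not be closed. We use the conventions $1/0=+\infty$, $1/{+\infty}=0$ and $\inf\emptyset=+\infty$.

Throughout, $f$ is a closed gauge with *unit ball* $C=\{x\mid f(x)\le1\}$. Then $f=\sigma(\cdot\mid C^\circ)$ and $f^\circ=\sigma(\cdot\mid C)$; see Rockafellar [13, Sections 14 and 15]. We put

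$$K=\operatorname{dom}f=\operatorname{cone}C,\qquad H=\operatorname{dom}f^\circ=\operatorname{cone}C^\circ .$$

A convex set $S$ has the *projection property* if all its linear images are closed, or equivalently if $S+L$ is closed for every subspace $L$. Polyhedra and compact convex sets have this property, and it is preserved by adding a compact convex set.

**Remark 1** (Klee [10, Theorem 4]; see [11, Theorem 1, Proposition 6 and Corollary 2]). Finite intersections and finite Cartesian products of convex sets with the projection property have the projection property.

A *face* of a cone $Q$ is a subcone $F$ such that $x,x'\in Q$ and $x+x'\in F$ imply $x,x'\in F$. A face satisfies $F=Q\cap\operatorname{span}F$ and contains every subspace that lies in $Q$. A face of a face is a face, and the relative interiors of the faces partition $Q$ [13, Theorem 18.2]. A cone is *countably generated* if it consists of the finite nonnegative combinations of a finite or countable set.

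**Remark 2.** A cone is countably generated if and only if it has at most countably many faces.

PROOF: Each face is generated by the generators that it contains. Its span, which determines it, is therefore spanned by finitely many generators. Conversely, a relatively open convex set is the convex hull of any dense subset. Hence countable dense subsets of the relative interiors of the faces generate the cone. ∎

Call a polyhedron $X$ *admissible* if it is nonempty and $0\notin X$. Its antipolar $X'=\{y\mid y^Tx\ge1\text{ for all }x\in X\}$ is then admissible, and $X''=\bigcup_{t\ge1}tX$ [9, Proposition 2.9]. Put

$$z(f,X)=\inf_X f,\qquad v(f,X)=\inf_{X'}f^\circ .$$

For $X=\{x\mid Mx\ge b\}$ these are the optimal values of P and D [8, Section 3]. Other constraint systems can be ignored, since for them $(z^*,v^*)$ is $(+\infty,0)$ or $(0,+\infty)$ whatever the gauge.

Define $\gamma(f)$ as the supremum of $z(f,X)\,v(f,X)$ over the admissible $X$ for which both factors lie in $(0,+\infty]$, and as $1$ if there is no such $X$. By weak duality $\gamma(f)\ge1$. For finite $c\ge1$, we have $\gamma(f)\le c$ if and only if $z(f,X)\le c/v(f,X)$ for all admissible $X$. In particular, if $\gamma(f)$ is finite, then $z(f,X)=+\infty$ implies $v(f,X)=0$.

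**Lemma 1.** Let $W$ be a polyhedral cone. Then:

(i) $\gamma(f^\circ)=\gamma(f)$.

(ii) If $g$ is a closed gauge and $f\le g\le cf$ with $c\ge1$, then $g^\circ\le f^\circ\le cg^\circ$ and $\gamma(f)\le c\gamma(g)$.

(iii) $\gamma(f+\delta_W)\le\gamma(f)$.

(iv) If $C$ has the projection property, then $\gamma(f)=1$.

(v) If $\gamma(f)$ is finite, then for all $x$,

$$\sigma(x\mid C^\circ\cap W^\circ)\le\inf_{w\in W}f(x-w)\le\gamma(f)\,\sigma(x\mid C^\circ\cap W^\circ).$$

PROOF: The formula for $X''$ shows that passing from $(f,X)$ to $(f^\circ,X')$ interchanges $z$ and $v$. This gives (i). Assertion (ii) is immediate from the definitions.

For (iii), let $\varphi=f+\delta_W$, so that $\varphi^\circ=\sigma(\cdot\mid C\cap W)$, and let $X$ be admissible. If $X\cap W=\emptyset$, separating the origin from the polyhedron $X-W$ gives a point of $X'\cap W^\circ$. Hence $v(\varphi,X)=0$. Otherwise, linear programming duality gives for each $y\in(X\cap W)'$ a vector $u\in W^\circ$ with $y+u\in X'$, and $\varphi^\circ(y+u)\le f^\circ(y)$. Thus $v(\varphi,X)\le v(f,X\cap W)$, while $z(\varphi,X)=z(f,X\cap W)$.

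Assertion (iv) is essentially contained in Freund's proof of his Theorem 2. Let $0<t<z(f,X)$. The set $X-tC$ misses the origin, and it is closed by Remark 1. Strong separation and scaling give $y$ with $1=\inf_{x\in X}y^Tx>tf^\circ(y)$. Hence $v(f,X)\le1/t$.

In (v), the first inequality holds because $y^Tx\le y^T(x-w)\le f(x-w)$ for $y\in C^\circ\cap W^\circ$. The second is trivial if $x\in W$. Otherwise $X=x-W$ is admissible and $X'=\{y\in W^\circ\mid y^Tx\ge1\}$. By homogeneity $1/v(f,X)=\sigma(x\mid C^\circ\cap W^\circ)$, and the inequality follows. ∎

The next remark shows that no other condition yielding the conclusions of Freund's theorem could lead to a smaller value of $\Delta(f)$.

**Remark 3.** The gauge $f$ satisfies the projection qualification if and only if $\gamma(f)=1$ and both $z(f,X)$ and $v(f,X)$ are attained whenever both are finite.

PROOF: Necessity is [8, Theorem 2]. Conversely, let $L$ be a subspace and $b\in\operatorname{cl}(C+L)$. Then $\sigma(b\mid C^\circ\cap L^\perp)\le1$, so $\inf_{b+L}f\le1$ by Lemma 1(v). If this infimum equals $1$, so does the dual value, and the infimum is attained. In either case $b\in C+L$. The hypothesis is symmetric in $f$ and $f^\circ$, so the same argument applies to $C^\circ$. ∎

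## 2. The Distance to the Projection Qualification

The construction has two stages. We first take the maximum of $f$ and countably many linear functions, which gives the unit ball the projection property. We then add a small gauge, which gives that property to the polar ball as well.

For a face $G$ of $H$, define

$$f_G(x)=\inf\{f(x+l)\mid l\in G^\perp\}.$$

This is a gauge with domain $K+G^\perp$, and it need not be closed. Note that $f_H=f$. Since $C^\circ\cap\operatorname{span}G=C^\circ\cap G$, Lemma 1(v) shows that when $\gamma(f)$ is finite,

$$f_G(x)\le\gamma(f)\,\sigma(x\mid C^\circ\cap G).\tag{1}$$

**Lemma 2.** Suppose that $K$ and $H$ are countably generated and that $\gamma(f)<c<+\infty$. Then there is a set $Z\subset cC^\circ$ such that:

(a) if $f(x)<\theta$, then $y^Tx\le\theta$ for all but finitely many $y\in Z$;

(b) if $G$ is a face of $H$ and $0<f_G(x)<+\infty$, then $y^Tx>f_G(x)$ for some $y\in Z\cap G$.

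PROOF: Fix $c_0$ with $\gamma(f)<c_0<c$. We begin with an extension property.

*Claim.* Let $G$ be a face of $H$, let $F$ be a face of $K+G^\perp$, and let $N=\operatorname{span}F$. Suppose that $y^Tx\le f(x)$ for all $x\in N$, and let $S$ be a finite subset of $K$. Then some $\tilde y\in y+N^\perp$ satisfies

$$f^\circ(\tilde y)\le c_0,\qquad \tilde y^Ta\le f(a)\quad\text{for all }a\in S.$$

We have $\sigma(y\mid C\cap N)\le1$. Lemma 1(i) and (v), applied to $f^\circ$ and $N^\perp$, give $\inf_{y+N^\perp}f^\circ\le\gamma(f)$. We may therefore assume that $f^\circ(y)<c_0$. If $S_0=S\setminus N$ is empty, take $\tilde y=y$.

Otherwise consider the polyhedron $X=N-\operatorname{conv}S_0$. Suppose that it contains a point $x\in K$. Then some $\bar a\in\operatorname{conv}S_0$ satisfies $x+\bar a\in N\cap K\subset F$. Because $F$ is a face, every point of $S_0$ with positive weight in $\bar a$ lies in $F$, contrary to the definition of $S_0$. Thus $X\cap K=\emptyset$, so $X$ is admissible, $z(f,X)=+\infty$, and $v(f,X)=0$. Now

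$$X'=\{w\in N^\perp\mid w^Ta\le-1\text{ for all }a\in S_0\}.$$

Choose $\mu>0$ with $\mu\ge y^Ta$ for all $a\in S_0$, and then $w\in X'$ with $\mu f^\circ(w)<c_0-f^\circ(y)$. The vector $\tilde y=y+\mu w$ has $f^\circ(\tilde y)\le c_0$, is nonpositive on $S_0$, and agrees with $y$ on $N$. This proves the claim.

Each cone $K+G^\perp$ is countably generated, so by Remark 2 there are at most countably many pairs $(G,F)$ as in the claim. For each pair, $f_G$ is continuous on $\operatorname{ri}F$. The set $\{x\in\operatorname{ri}F\mid f_G(x)>0\}$ is therefore open in $\operatorname{span}F$, and is a countable union of compact sets. List all these compact sets as $T_1,T_2,\dots$, and let $(G_i,F_i)$ be the pair belonging to $T_i$.

Let $a_1,a_2,\dots$ be a sequence in $K$ that contains a dense subset of the relative interior of each face of $K$. Choose $\varepsilon_i>0$ with $\varepsilon_i\to0$ and $(1+\varepsilon_i)c_0\le c$.

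Fix $i$, and put $N_i=\operatorname{span}F_i$. The restriction of $f_{G_i}$ to $N_i$ has domain $F_i$, so it has a subgradient $y$ at each point $x\in T_i$ [13, Theorem 23.4]. By homogeneity,

$$y^Tx'\le f_{G_i}(x')\le f(x')\quad\text{for all }x'\in N_i,\tag{2}$$

and $y^Tx=f_{G_i}(x)>0$. Continuity and compactness now give a finite set $Y_i$ of vectors satisfying (2) such that

$$(1+\varepsilon_i)\,\sigma(x\mid Y_i)>f_{G_i}(x)\quad\text{for all }x\in T_i.\tag{3}$$

Apply the claim to each $y\in Y_i$ with $S=\{a_1,\dots,a_i\}$, and put

$$Z_i=\{(1+\varepsilon_i)\tilde y\mid y\in Y_i\},\qquad Z=\bigcup_iZ_i .$$

Then $Z\subset cC^\circ\subset H$. The subspace $G_i^\perp$ lies in $N_i$, and $f_{G_i}$ vanishes on it. By (2), every member of $Z_i$ is orthogonal to $G_i^\perp$. Hence $Z_i\subset H\cap\operatorname{span}G_i=G_i$, and (b) follows from (3).

To prove (a), let $f(x)<\theta'<\theta$. The point $x$ lies in the relative interior of a face of $K$, and $f$ is continuous on that relative interior. Thus $x$ is a convex combination of finitely many points $a_j$ with $f(a_j)<\theta'$. For all large $i$, every $y\in Z_i$ then satisfies $y^Tx\le(1+\varepsilon_i)\theta'\le\theta$. Since each $Z_i$ is finite, (a) follows. ∎

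Call a closed gauge $g$ *radially polyhedral* if, for each $x$ with $0<g(x)<+\infty$, there is a finite set $Y\subset\{y\mid g^\circ(y)\le1\}$ with the following property. For every $x'\in\operatorname{dom}g$, the functions $g$ and $\sigma(\cdot\mid Y)$ agree at $(1-t)x+tx'$ for all sufficiently small $t\ge0$. The range of $t$ may depend on $x'$.

**Lemma 3.** Under the hypotheses of Lemma 2, there is a radially polyhedral closed gauge $g$ with $f\le g\le cf$ whose unit ball has the projection property.

PROOF: With $Z$ as in Lemma 2, put $g=\sigma(\cdot\mid C^\circ\cup Z)$. This is a closed gauge, and $f\le g\le cf$.

Let $0<g(x)<+\infty$. By (b) with $G=H$, there is $\theta$ with $f(x)<\theta<g(x)$. By (a), the set $Y=\{y\in Z\mid y^Tx>\theta\}$ is finite, and $\sigma(x\mid Y)=g(x)$. Let $x'\in K$ and $x_t=(1-t)x+tx'$. The numbers $f(x_t)$ and $y^Tx_t$, for $y\in Z\setminus Y$, are all at most $(1-t)\theta+tg(x')$. On the other hand $\sigma(x_t\mid Y)\to g(x)>\theta$ as $t\to0$. Hence $g(x_t)=\sigma(x_t\mid Y)$ for small $t$, and $g$ is radially polyhedral.

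For each face $G$ of $H$, put

$$C_G=\big((C^\circ\cup Z)\cap G\big)^\circ .$$

Since $C^\circ\cap G$ generates $G$, this closed convex set has recession cone $G^\circ$ and lineality space $G^\perp$. The unit ball of $g$ is $C_H$. We show by induction on $\dim G$ that $C_G+L$ is closed for every subspace $L$.

If $L\cap G^\circ\subset G^\perp$, this follows from [13, Theorem 9.1]. Otherwise choose $d\in L\cap G^\circ$ with $d\notin G^\perp$. Then $E=G\cap d^\perp$ is a face of $H$ of smaller dimension than $G$. It suffices to prove

$$C_G+\mathbb Rd=C_E,\tag{4}$$

for then $C_G+L=C_E+L$ is closed by induction. The left side of (4) lies in the right side because $C_G\subset C_E$ and $d\in E^\perp$.

Conversely, let $x\in C_E$. By (1), $f_E(x)$ is finite. In fact $f_E(x)<1$, since otherwise (b) would give $y\in Z\cap E$ with $y^Tx>1$.

Let $\psi(x')$ denote the infimum of $f$ over $x'+G^\perp+\mathbb Rd$. Lemma 1(v) gives $\psi\le\gamma(f)\,\sigma(\cdot\mid C^\circ\cap E)$, so $\psi$ vanishes on $E^\perp$. As $\psi$ is sublinear and $\psi\le f$, it follows that $\psi\le f_E$. There are therefore $t_0\in\mathbb R$ and $l\in G^\perp$ such that $x_0=x+t_0d+l$ satisfies $f(x_0)<1$.

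For $y\in G$ and $t\ge t_0$ we have $y^T(x+td)\le y^Tx_0$. The right side is at most $1$ for all $y\in C^\circ\cap G$. By (a), it is also at most $1$ for all but finitely many $y\in Z\cap G$. An exceptional $y$ cannot belong to $E$, because then $y^Tx_0=y^Tx\le1$. Hence $y^Td<0$ for each of the finitely many exceptions, and $x+td\in C_G$ for large $t$. This proves (4). ∎

We turn to the second stage.

**Lemma 4.** Let $g$ be a radially polyhedral closed gauge whose unit ball has the projection property. Let $h$ be a gauge that satisfies the projection qualification, with $h\le g$, $\operatorname{dom}h=\operatorname{dom}g$, and $\operatorname{dom}h^\circ$ polyhedral. Then $g+h$ satisfies the projection qualification.

PROOF: Let $B_g$, $B_h$ and $B$ be the unit balls of $g$, $h$ and the closed gauge $g+h$.

*The set $B$ has the projection property.* Let $A$ be a linear map, and let $x_k\in B$ with $Ax_k\to b$. We must show that $b\in AB$. We may assume that $g(x_k)\to\alpha$ and $h(x_k)\to\beta$. Then $\beta\le\alpha$ and $\alpha+\beta\le1$.

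Suppose first that $(\alpha,\beta)\ne(1,0)$. There are positive numbers $\alpha'\ge\alpha$ and $\beta'\ge\beta$ with $\alpha'+\beta'\le1$. For suitable $\theta_k\to1$, the points $\theta_kx_k$ lie in $\alpha'B_g\cap\beta'B_h$. This subset of $B$ has the projection property by Remark 1, so $b\in AB$.

Now suppose that $(\alpha,\beta)=(1,0)$. Write $\operatorname{dom}h^\circ=W^\circ$, where $W$ is a polyhedral cone. Then $h$ vanishes on $W$. A finite convex function is bounded above on a polytope, so there is $\kappa>0$ with $h^\circ(y)\le\kappa\|y\|$ for all $y\in W^\circ$. Consequently

$$\kappa h(x)\ge\sup\{y^Tx\mid y\in W^\circ,\ \|y\|\le1\}=\operatorname{dist}(x,W).$$

Thus there are $w_k\in W$ with $x_k-w_k\to0$. By Remark 1, the image of $B_g\times W$ under $(x,w)\mapsto(Ax,x-w)$ is closed, so it contains $(b,0)$. This gives $x\in B_g\cap W\subset B$ with $Ax=b$.

*The set $B^\circ$ has the projection property.* Let $N$ be a subspace and $y\in\operatorname{cl}(B^\circ+N^\perp)$. Then $s=\sigma(y\mid B\cap N)\le1$. By the first part of the proof and Lemma 1(i), (iv) and (v), the infimum of $(g+h)^\circ$ over $y+N^\perp$ equals $s$. Hence $y\in B^\circ+N^\perp$ if $s<1$.

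Let $s=1$. By homogeneity, $y^Tx'\le g(x')+h(x')$ for all $x'\in N$. Since $B\cap N$ has the projection property, the supremum $s$ is attained at some $x\in B\cap N$. Thus $y^Tx=g(x)+h(x)=1$, and $g(x)>0$ because $h\le g$. Let $Y$ be the finite set supplied by radial polyhedrality at $x$, and consider the convex function

$$p(x')=\sigma(x'\mid Y)+h(x')-y^Tx'.$$

It vanishes at $x$. For each $x'\in N\cap\operatorname{dom}g$, it is nonnegative on an initial piece of the segment from $x$ to $x'$, so $p(x')\ge0$ by convexity. Outside $\operatorname{dom}g=\operatorname{dom}h$ it equals $+\infty$. Therefore

$$y^Tx'\le\sigma(x'\mid Y)+h(x')+\delta_N(x')\quad\text{for all }x'\in\mathbb R^n .$$

The right side is the support function of $\operatorname{conv}Y+(B_h^\circ+N^\perp)$. This convex set is the sum of a compact set and a closed set, so it is closed and contains $y$. Finally $\operatorname{conv}Y+B_h^\circ\subset B_g^\circ+B_h^\circ\subset B^\circ$. Hence $y\in B^\circ+N^\perp$. ∎

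It remains to find a suitable $h$. We obtain it by carrying out the first stage a second time, on the polar side.

**Theorem 1.** Let $f$ be a closed gauge on $\mathbb R^n$.

(i) If $\operatorname{dom}f$ and $\operatorname{dom}f^\circ$ are countably generated, then $\Delta(f)=\gamma(f)$.

(ii) If either cone is not countably generated, then $\Delta(f)=+\infty$.

PROOF: Suppose that $g$ satisfies the projection qualification and $f\le g\le cf$. Lemma 1(ii) and (iv) give $\gamma(f)\le c$, so $\gamma(f)\le\Delta(f)$. Moreover $K$ and $H$ are the barrier cones of the unit balls of $g^\circ$ and $g$. By Lemma 5 of the appendix they are countably generated. This proves (ii).

Now suppose that $K$ and $H$ are countably generated, and let $\gamma(f)<c<+\infty$ and $0<\varepsilon\le1$. We show that $\Delta(f)\le c+\varepsilon$.

If $L$ is a subspace and $b\in(H\cap L^\perp)^\circ$, then $\sigma(b\mid C^\circ\cap L^\perp)=0$. Lemma 1(v) gives $\inf_{b+L}f=0$, and in particular $b\in K+L$. By Lemma 6 of the appendix, there is a polyhedral cone $W$ with

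$$W\subset K,\qquad W^\circ\subset H.\tag{5}$$

Consider the closed gauge $\varphi=f^\circ+\delta_{W^\circ}$. Its domain is $W^\circ$, and $\gamma(\varphi)\le\gamma(f)<c$ by Lemma 1(i) and (iii). Its polar is

$$\varphi^\circ=\sigma(\cdot\mid C^\circ\cap W^\circ)\le f,$$

and by Lemma 1(v) the domain of $\varphi^\circ$ is $K+W=K$. Thus Lemma 3 applies to $\varphi$. Let $\varphi_1$ be the gauge it provides, so that $\varphi\le\varphi_1\le c\varphi$. Apply Lemma 4 to $\varphi_1$ and the polyhedral gauge $\delta_{W^\circ}$. Their sum is $\varphi_1$, so $\varphi_1$ satisfies the projection qualification.

The gauge $h=\varepsilon\varphi_1^\circ$ then satisfies the qualification as well. By Lemma 1(ii),

$$h\le\varepsilon f,\qquad\operatorname{dom}h=K,\qquad\operatorname{dom}h^\circ=W^\circ .$$

Let $g$ be the gauge that Lemma 3 provides for $f$. By Lemma 4, $g+h$ satisfies the projection qualification, and $f\le g+h\le(c+\varepsilon)f$. ∎

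**Corollary 1.** For a closed gauge $f$, the following are equivalent:

(i) For every $\varepsilon>0$, some gauge between $f$ and $(1+\varepsilon)f$ satisfies the projection qualification.

(ii) The equality $z^*=1/v^*$ holds for every system of linear constraints, and $\operatorname{dom}f$ and $\operatorname{dom}f^\circ$ are countably generated. ∎

When the two domains are countably generated, Theorem 1 and Lemma 1(ii) show that $\gamma(f)$ is also the distance from $f$ to the larger class of closed gauges with no gaps. Requiring optimal solutions thus does not increase the distance. We do not know whether $\gamma(f)$ is the distance to this larger class for arbitrary domains.

## 3. The Domains of a Gauge and Its Polar

The two cones in Theorem 1 cannot be prescribed independently. The following theorem shows that, apart from countable generation, (5) is the only restriction on them.

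**Theorem 2.** Let $K$ and $H$ be cones in $\mathbb R^n$. There is a gauge $g$ that satisfies the projection qualification, with $\operatorname{dom}g=K$ and $\operatorname{dom}g^\circ=H$, if and only if both cones are countably generated and some polyhedral cone $W$ satisfies $W\subset K$ and $W^\circ\subset H$.

PROOF: Necessity was shown in the proof of Theorem 1. For sufficiency, scale the generators of $K$ so that they tend to zero, and take their convex hull together with the origin. This gives a compact convex set $S_K$ with $0\in S_K$ and $\operatorname{cone}S_K=K$. Construct $S_H$ from $H$ in the same way.

Let $k$ be the gauge with unit ball $S_H$, and put $\varphi=k^\circ+\delta_W$. By Lemma 1, $\gamma(k)=\gamma(\varphi)=1$. Since $k^\circ$ is finite, $\operatorname{dom}\varphi=W$. Lemma 1(v), applied to $k$ and $W^\circ$, gives $\operatorname{dom}\varphi^\circ=H+W^\circ=H$. Theorem 1 therefore yields a unit ball $B$ that has the projection property, generates $W$, and has barrier cone $H$.

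The set $S_K+B$ has the projection property, contains the origin, generates $K$, and has barrier cone $H$. Its gauge has no gaps by Lemma 1(iv). A second application of Theorem 1 gives $g$. ∎

## 4. Applications

### A. Convex Quadratic and Polynomial Unit Balls

Let $C=\{x\mid q_i(x)\le0,\ i=1,\dots,m\}$, where the $q_i$ are convex polynomials with $q_i(0)\le0$.

**Corollary 2.** The gauge $f$ of $C$ satisfies $\Delta(f)=1$.

PROOF: Belousov and Klatte [2] proved that a convex polynomial bounded below on such a set attains its infimum there. Applying this to $\|Ax-b\|^2$ shows that $C$ has the projection property. Hence $\gamma(f)=1$, and $H$ is countably generated by Lemma 5.

The cone $K$ is the intersection of the cones $K_i=\operatorname{cone}\{x\mid q_i(x)\le0\}$. If $q_i(0)<0$, then $K_i=\mathbb R^n$. Suppose that $q_i(0)=0$. Every $x\in K_i$ then has $\nabla q_i(0)^Tx\le0$. If equality holds, convexity forces $q_i(tx)=0$ for small $t>0$, and hence for all $t$. Thus

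$$K_i=\{x\mid\nabla q_i(0)^Tx<0\}\cup\{x\mid q_i(tx)=0\text{ for all }t\},$$

where the second set is a subspace by convexity. It follows that $K$ is a finite union of relatively open convex sets, and so is countably generated. Theorem 1 now applies. ∎

The infimum defining $\Delta(f)$ need not be attained, even for quadratic inequalities. Let

$$C=\{x\in\mathbb R^3\mid x_1^2+(x_2-1)^2\le1,\ x_3^2\le1\},\qquad X=\{x\mid x_2=0,\ x_1+x_3=1\}.$$

Then $z(f,X)=f(0,0,1)=1$. The dual amounts to minimizing $f^\circ(1,-t,1)=1+\sqrt{1+t^2}-t$ over $t\in\mathbb R$, and it has no optimal solution. So $f$ itself fails the qualification.

### B. Gauges with a Finite Gap

Every value $\rho\in(1,+\infty)$ occurs in Theorem 1(i). On the cone $\{x\in\mathbb R^3\mid x_2\ge0,\ x_3\ge0\}$ put

$$f(x)=\max\{0,\ x_1,\ \rho(x_1-\sqrt{x_2x_3})\},\qquad g(x)=\rho\max\{0,x_1\},$$

and let both functions be $+\infty$ elsewhere. The gauge $g$ is polyhedral and $f\le g\le\rho f$, so $\Delta(f)\le\rho$.

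For $X=\{x\mid x_1=1,\ x_3=0\}$ we have $z(f,X)=\rho$. Every $y\in X'$ has $y_1\ge1$ and $y_2=0$. Since $(1,1/t,t)\in C$ for all $t>0$, letting $t\to0$ gives $f^\circ(y)\ge1$. Hence $v(f,X)\ge1$, and $\gamma(f)=\Delta(f)=\rho$.

### C. Conic Gauge Programs

Let $Q$ be a closed pointed cone and $f=\|\cdot\|+\delta_Q$, for any norm. Trace minimization over positive semidefinite matrices, treated in [9], has this form. Here $C$ is compact, so $\gamma(f)=1$ and $H=\mathbb R^n$. By Theorem 1, $\Delta(f)=1$ if $Q$ has at most countably many extreme rays, and $\Delta(f)=+\infty$ otherwise.

The first case includes cones that are not polyhedral. The second includes the second-order cones of dimension at least three and the semidefinite cones of order at least two. For these, $f$ has no gaps, yet no gauge within any constant factor of $f$ satisfies the qualification.

## Appendix: Two Lemmas on Convex Cones

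Both lemmas are relatives of Mirkil's theorem [12], which implies that a closed cone with the projection property is polyhedral. That statement is the case of Lemma 6 in which $K$ is closed and $H=K^\circ$. We need versions for cones that are not closed.

**Lemma 5.** The barrier cone $K$ of a nonempty convex set $S\subset\mathbb R^n$ with the projection property is countably generated.

PROOF: We use induction on $n$, the case $n=0$ being trivial. Translating $S$ does not change $K$, so assume that $0\in\operatorname{ri}S$. If $V=\operatorname{span}S$ is a proper subspace, then $K$ is the sum of $V^\perp$ and the barrier cone of $S$ within $V$, and induction applies. We may thus assume that $0\in\operatorname{int}S$. Then $C=S^\circ$ is compact and $K=\operatorname{cone}C$.

Every proper face of $K$ lies in a face $K\cap d^\perp$, where $d$ is a unit vector in $K^\circ$ [13, Theorem 11.6]. The latter face is the barrier cone, within $d^\perp$, of the orthogonal projection of $S$ onto $d^\perp$. By induction it has at most countably many faces. It is therefore enough to show that there are at most countably many nonzero faces of the form $F=K\cap d^\perp$.

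For each such $F$, fix one vector $d$. Let $P$ be the orthogonal projection onto $\operatorname{span}F$, and let $k=\dim F$. Consider the points at which some rational vector attains a positive maximum over $C\cap F$. These points span $\operatorname{span}F$. Otherwise some $w$ orthogonal to all of them would have $\sigma(w\mid C\cap F)>0$. For rational $y\to w$ with maximizers $x_y$, we would then have $\sigma(y\mid C\cap F)=(y-w)^Tx_y\to0$, contrary to continuity.

We can thus choose rational vectors $y_1,\dots,y_k$ and a basis $x_1,\dots,x_k\in C\cap F$ of $\operatorname{span}F$ with

$$y_i^Tx_i=\sigma(y_i\mid C\cap F)>0.$$

The projection property gives $(C\cap F)^\circ=\operatorname{cl}(S+\mathbb Rd)=S+\mathbb Rd$. Also $d$ is a recession direction of $S$. Hence, for each $w\in F^\perp$, we have $y_i+w+\lambda d\in(y_i^Tx_i)S$ for all large $\lambda$. Apply this to the vertices of a polytope in $F^\perp$ that contains the unit ball of $F^\perp$. By convexity, there is a positive integer $\lambda$ such that

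$$y_i^Tx+\|x-Px\|+\lambda d^Tx\le y_i^Tx_i\quad\text{for all }x\in C,\ i=1,\dots,k.\tag{6}$$

Suppose that there are uncountably many faces $F$. Then uncountably many share the same $k$, $y_1,\dots,y_k$ and $\lambda$. Distinct faces have distinct projections $P$, and an uncountable subset of a Euclidean space contains one of its accumulation points. Among these faces we can therefore find $F$ and a sequence $F_\nu$ whose data satisfy

$$P_\nu\ne P,\qquad P_\nu\to P,\qquad d_\nu\to d,\qquad x_i^\nu\to x_i .$$

Put $U_\nu=P_\nu-P$. Write (6) for $F$ at $x_i^\nu$ and for $F_\nu$ at $x_i$, and add. The terms in $y_i$ cancel. Since $Pd=0$ and $P_\nu d_\nu=0$, what remains is

$$\|U_\nu x_i^\nu\|+\|U_\nu x_i\|\le\lambda\,\big(d_\nu^TU_\nu x_i-d^TU_\nu x_i^\nu\big).$$

Divide by $\|U_\nu\|$, and pass to a subsequence along which $U_\nu/\|U_\nu\|$ converges to a symmetric matrix $U$ of norm one. The right side tends to zero. Thus $Ux_i=0$ for all $i$, which means that $UP=0$. But the identity $U_\nu=U_\nu P_\nu+PU_\nu$ gives $U=UP+(UP)^T=0$, a contradiction. ∎

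**Lemma 6.** Let $K$ and $H$ be cones in $\mathbb R^n$ such that

$$(H\cap L^\perp)^\circ\subset K+L\quad\text{for every subspace }L.\tag{7}$$

Then there is a polyhedral cone $W$ with $W\subset K$ and $W^\circ\subset H$.

PROOF: We use induction on the dimension of $V=\operatorname{span}H$. Taking $L=\{0\}$ in (7) gives $V^\perp\subset H^\circ\subset K$. Let $\Sigma$ be the compact set of unit vectors in $H^\circ\cap V$, so that $H^\circ=V^\perp+\operatorname{cone}\Sigma$. If $\Sigma$ is empty, then $H=V$ and we take $W=V^\perp$. This covers the case $\dim V=0$.

For $d\in\Sigma$, the pair $(K+\mathbb Rd,\ H\cap d^\perp)$ satisfies (7), and $H\cap d^\perp$ has smaller dimension than $H$. By induction, some polyhedral cone in $K+\mathbb Rd$ has its polar in $H\cap d^\perp$. Add multiples of $d$ to its generators so as to bring them into $K$, and adjoin $d$ as a further generator. This gives a polyhedral cone $W_d$ with

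$$d\in W_d\subset K,\qquad W_d^\circ\cap d^\perp\subset H.\tag{8}$$

Taking polars in the last inclusion yields $H^\circ\subset W_d+\mathbb Rd$. The polyhedra $W_d$ and $W_d+\mathbb Rd$ coincide in a neighborhood of $d/2$. Hence $d'-d/2\in W_d$ for all $d'\in\Sigma$ sufficiently near $d$.

By compactness, there are $d_1,\dots,d_r\in\Sigma$ such that every $d'\in\Sigma$ can be written as $d_j/2+w$, with $w\in W_{d_j}$, for some $j$. Put

$$W=V^\perp+W_{d_1}+\dots+W_{d_r}\subset K.$$

Let $y\in W^\circ$. Then $y\in V$, and $y^Td'\le0$ for all $d'\in\Sigma$. Suppose that equality holds for some $d'=d_j/2+w$. Both $y^Td_j$ and $y^Tw$ are nonpositive, so $y^Td_j=0$, and $y\in H$ by (8). Otherwise $y$ is negative on the compact set $\Sigma$. A neighborhood of $y$ in $V$ then lies in $H^{\circ\circ}=\operatorname{cl}H$, so $y\in\operatorname{ri}H\subset H$. Thus $W^\circ\subset H$. ∎
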